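# Traps in Rotary Attention: Broken Symmetry, Context Length, and Pole Placement

Claude

*Autonomous unpublished manuscript*

## Abstract

Rotary positional encoding (RoPE) shrinks the query–key symmetry group of an attention head from $\mathrm{GL}(d_h)$ to a connected abelian subgroup. We ask what becomes of the symmetries that are lost, and show that they leave behind spurious local minima which descent with teleportation cannot escape. We first study a student head fitting the attention scores of a teacher head, a problem with no spurious minima in the absence of RoPE. Every full-rank teacher has a mirror-image trap once the slowest frequency falls below an explicit bound. As the RoPE base grows, gradient flow from Gaussian initialization enters this trap with probability tending to $1/2$. For geometric frequency schedules, traps disappear for all teachers at a context length equal, up to absolute constants, to the inverse of the smallest frequency gap. When the frequencies are slow, one head can have $d_h^{(1/4-o(1))d_h}$ inequivalent traps, which come from real solutions of a pole placement problem. The existence and counting results extend to softmax multihead attention with all weights trained.

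## 1 Introduction

The symmetries of an architecture shape its loss landscape, since they turn each minimizer into an orbit of minimizers. When a design choice removes a symmetry, most of that orbit stops being optimal. It may slope down to the surviving minimizers, or it may break into separate basins. We determine which occurs when RoPE (Su et al., 2024) is added to attention.

**Functional Equivalence and Teleportation.** The query and key matrices of a vanilla head are generically determined up to $\mathrm{GL}(d_h)$ (Tran et al., 2025). Anonymous (n.d.) and Tran et al. (2026) prove that RoPE leaves only a subgroup $\mathrm H(d_h)\cong(\mathbb C^\times)^{d_h/2}$. The former work uses this subgroup for teleportation (Zhao et al., 2022), which moves the weights along an orbit during training. Our starting point is that $\mathrm H(d_h)$ is connected, whereas $\mathrm{GL}(d_h)$ is not.

**Symmetry and Loss Landscapes.** The closest earlier idea is due to Zhao et al. (2025), who use the two components of the general linear group to count components of the set of *global* minima of a linear network. Silverstein et al. (2026) study the breaking of continuous rotational symmetries in attention. Plain low-rank approximation has no spurious local minima (Baldi & Hornik, 1989), and neither do well-conditioned variants (Ha et al., 2020). Such minima can be created by designing the measurements (Zhang, 2021), even in exponential numbers (Yalçın et al., 2022). In our problem the architecture fixes the measurements.

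**Rotary Frequencies.** Trained models make heavy use of the slow frequencies (Barbero et al., 2024), and the role of a frequency depends on the positional scale of the data (Wu et al., 2026). We know of no earlier result relating the frequencies to spurious local minima.

**Contributions.** Section 2 defines traps. The results are then arranged as follows.

1. In Section 3, we show that a broken reflection creates a trap, which asymptotically captures half of all initializations.
2. In Section 4, we find the order of the context length at which all traps disappear.
3. In Section 5, we construct superexponentially many traps for a single head.
4. In Section 6, we carry the constructions of Sections 3 and 5 over to softmax multihead attention.

Complete proofs are in the Appendix.

## 2 Score Space, Valleys, and Traps

### 2.1 Rotary Heads and Their Scores

**Parameters.** Let $d\ge d_h=2m$ and $L\ge\max(4,d_h)$. Sequences have $L+1$ tokens. The frequencies satisfy $1\ge\varphi_1>\dots>\varphi_m>0$, and $R$ is block diagonal, its $j$-th block being the rotation by $\varphi_j$. The *geometric schedule* with base $b>1$ is $\varphi_j=b^{-(j-1)/m}$. We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_2$ for the operator norm, and $\dagger$ for the conjugate transpose.

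A head with query and key matrices $Q,K\in\mathbb R^{d\times d_h}$ has, at offset $n$, the score matrix

$$A_n=QR^nK^\top=\operatorname{Re}\sum_{j=1}^m e^{\mathrm in\varphi_j}M_j,\qquad M_j=q_jk_j^\dagger, \tag{1}$$

where $q_j=Q(e_{2j-1}-\mathrm ie_{2j})$ and $k_j=K(e_{2j-1}-\mathrm ie_{2j})$.

The group $\mathrm H(d_h)$ consists of the block-diagonal matrices whose $2\times2$ blocks are nonzero multiples of rotations. It acts by $(Q,K)\mapsto(QU^\top,KU^{-1})$ and preserves every $A_n$.

**Score space.** Let $\mathcal V$ be the set of sequences $A=(A_1,\dots,A_L)$ of the form (1). The $2m\le L$ numbers $e^{\pm\mathrm i\varphi_j}$ are distinct, so the real-linear map $(M_j)_j\mapsto A$ is injective by the Vandermonde determinant. Hence $\mathcal V$ is closed, and it is homeomorphic to the set of $m$-tuples of complex matrices of rank at most one.

**Score loss.** Given a teacher $(Q_\star,K_\star)$ with scores $A^\star$, define

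$$\|A\|_L^2=\frac1L\sum_{n=1}^L\|A_n\|^2,\qquad D(A)=\|A-A^\star\|_L,\qquad \mathcal L_{\rm sc}(Q,K)=D(A)^2 .$$

This is the mean squared error of an attention logit, for independent isotropic tokens at a uniformly random offset. Without RoPE it equals $\|QK^\top-Q_\star K_\star^\top\|^2$, all of whose local minima are global.

### 2.2 Traps and Splittings

**Definition 2.1 (Valley and trap).** Let $\mathcal L$ be a continuous loss with minimum $0$, invariant under a group $G$. A *valley* is a nonempty $G$-invariant set which is open and closed in some sublevel set $\{\mathcal L<\ell\}$, and on which $\mathcal L$ attains its infimum. It is a *trap* if this infimum is positive.

This is an invariant form of the spurious valleys of Venturi et al. (2019). Every trap contains a spurious local minimum, and minima in disjoint traps are inequivalent under $G$. A trajectory that alternates continuous descent with teleportation by $G$ never leaves a valley.

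The next notion also measures the height of the barriers.

**Definition 2.2 (Splitting).** Let $\kappa\ge1$. A teacher has an *$(N,\kappa)$-splitting at level $\beta>0$* if the compact set $\{A\in\mathcal V:D(A)\le\kappa\beta\}$ has $N$ disjoint, relatively open and closed subsets, each containing a point with $D<\beta$.

**Remark 2.3.** We use three consequences of the definition.

1. Intersecting the subsets with $\{D<\kappa\beta\}$ and taking preimages gives $N$ disjoint valleys of $\mathcal L_{\rm sc}$. At least $N-1$ are traps, since $D$ vanishes only at $A^\star$.
2. Scaling the teacher scales the level. An $(N,\kappa)$-splitting at level $\beta$ also gives an $(N,\kappa')$-splitting at level $\beta'$ whenever $\beta\le\beta'\le\kappa'\beta'\le\kappa\beta$.
3. For any $\beta'<\beta$ close enough to $\beta$, all nearby teachers have an $(N,\kappa)$-splitting at level $\beta'$. Indeed, moving $A^\star$ by $\epsilon$ changes $D$ by at most $\epsilon$.

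## 3 On the Effect of the Broken Reflection

Let $\Sigma=\operatorname{diag}(1,\dots,1,-1)$. The *mirror image* of $(Q,K)$ is $(Q\Sigma,K\Sigma)$. Without RoPE it represents the same head. With RoPE it reverses the direction of the slowest rotation.

**Theorem 3.1 (Mirror trap).** *Let $Q_\star,K_\star$ have rank $d_h$, and put*

$$\sigma=\sigma_{\min}(Q_\star)\,\sigma_{\min}(K_\star),\qquad \beta_\star=2L\varphi_m\|Q_\star\|_2\|K_\star\|_2 .$$

*If $\beta_\star<\sigma$, then the sets*

$$\mathcal T^\pm=\{(Q,K):D<\sigma,\ \pm\det(Q_\star^\top Q)>0\}$$

*are valleys, and $\mathcal T^-$ is a trap containing the mirror image of the teacher. Moreover, the teacher has a $(2,\kappa)$-splitting at every level $\beta\ge\beta_\star$ with $\kappa\beta<\sigma$.*

For example, take $d_h=128$, $b=500{,}000$ and $L=8192$. The hypothesis then holds whenever the product of the condition numbers of $Q_\star$ and $K_\star$ is at most $24$.

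**Theorem 3.2 (Half of all runs).** *Fix $m\ge2$, $L\ge\max(19,d_h)$, and full-rank $Q_\star,K_\star$. Use the geometric schedule with base $b$. Run gradient flow on $\mathcal L_{\rm sc}$ from independent centered Gaussian entries of any fixed positive variance. As $b\to\infty$, the probability that the flow enters $\mathcal T^-$ tends to $1/2$.*

Both theorems are proved in Appendix B. Below the level $\sigma$, the student has an orientation relative to the teacher, and no element of $\mathrm H(d_h)$ can change it. For large $b$, the flow acquires this orientation before it feels the slowest rotation.

## 4 The Critical Context Length

Let

$$\Delta=\min\Big\{2\varphi_m,\ \min_{j<m}(\varphi_j-\varphi_{j+1})\Big\}$$

be the smallest gap among the signed frequencies $\pm\varphi_j$.

**Theorem 4.1.**

1. *If $L\Delta>6\pi$, then for every teacher, every critical point of $\mathcal L_{\rm sc}$ with positive semidefinite Hessian is a global minimum.*
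2. *For each $\kappa\ge1$ there is $c_\kappa>0$, depending only on $\kappa$, with the following property. If $L\varphi_m\le c_\kappa$, or if $L(\varphi_j-\varphi_{j+2})\le c_\kappa$ for some $j$, then a nonempty open set of teachers has a $(2,\kappa)$-splitting.*

Part 1 is proved in Appendix A and Part 2 in Appendix C.

**Corollary 4.2 (Critical length).** *There is an absolute constant $c>0$ such that the following holds for every geometric schedule with $m\ge3$. If $L>6\pi/\Delta$, no teacher has a spurious local minimum. If $L\le c/\Delta$, a nonempty open set of teachers has a trap.*

*Proof.* Put $g=b^{1/m}$, so that $\Delta=\varphi_m\min(2,g-1)$. If $g\ge3$, then $\varphi_m\le\Delta$. If $g<3$, then $\varphi_{m-2}-\varphi_m=\varphi_m(g^2-1)\le4\Delta$. Take $c=c_1/4$. □

**Remark 4.3.** When $\log b\le d_h$, we have $1/\varphi_m\asymp b$ and

$$1/\Delta\asymp b\,d_h/\log b .$$

For large heads, traps therefore persist long after every rotary plane has completed a full turn within the context. Theorem 3.1 does not apply in that range. The traps there come from exchanging two nearby frequencies, with a third frequency blocking the way back.

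## 5 Many Traps via Pole Placement

For even $p$, define

$$N_p=\frac{(p^2/2)!}{\prod_{u,v=1}^{p/2}(u+v-1)^2}.$$

Thus $N_2=2$, $N_4=280$ and $N_8>3\cdot10^{17}$. The numbers $u+v-1$ have mean $p/2$, so the AM–GM inequality gives $N_p\ge(p/e)^{p^2/2}$.

**Theorem 5.1.** *Let $p$ be even, $s=p^2/2$, $\omega_1>\dots>\omega_s>0$, and $\kappa\ge1$. There is $t_0=t_0(\omega,\kappa)>0$ with the following property. If the frequencies of a head include $t\omega_1/L,\dots,t\omega_s/L$ for some $0<t<t_0$, then a nonempty open set of teachers has an $(N_p,\kappa)$-splitting. Each of these teachers has at least $N_p-1$ disjoint traps.*

The other frequencies are arbitrary. Any schedule meets the hypothesis, for any even $p$ with $p^2\le d_h$, once its frequencies are divided by a large enough common factor at fixed $L$. The largest such $p$ gives $d_h^{(1/4-o(1))d_h}$ traps.

The proof is in Appendices C and D, and runs as follows. The broken symmetries move the generator of the slow rotations through its conjugacy class. A suitable teacher makes displacements in a certain subspace $T$ much cheaper than all others. Each isolated intersection of the conjugacy class with a translate of $T$ then lies in its own valley. Finding these intersections is the problem of placing the poles of a linear system by static output feedback. We choose the system so that the theorem of Mukhin, Tarasov and Varchenko supplies many real solutions.

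## 6 The Case of Multihead Attention

**Output loss.** Let $\theta=(W_i^Q,W_i^K,W_i^V,W_i^O)_{i=1}^h$, with all matrices in $\mathbb R^{d\times d_h}$. Put $A_{i,n}=W_i^QR^n(W_i^K)^\top$ and $B_i=W_i^V(W_i^O)^\top$. For $\mathbf x\in\mathbb R^{(L+1)\times d}$ with rows $x_u$, the layer is

$$\mathrm{MHA}_{\rm RoPE}(\mathbf x;\theta)=\sum_{i=1}^h\operatorname{softmax}\big[x_uA_{i,u-v}x_v^\top\big]_{u,v}\,\mathbf xB_i ,$$

with or without a causal mask. Its symmetry group is $G_{\rm RoPE}$, which is generated by head permutations and a copy of $\mathrm H(d_h)\times\mathrm{GL}(d_h)$ for each head.

Let $\mu$ be any input distribution whose support is compact with nonempty interior. Define

$$\mathcal L_{\rm out}(\theta)=\mathbb E_{\mathbf x\sim\mu}\big\|\mathrm{MHA}_{\rm RoPE}(\mathbf x;\theta)-\mathrm{MHA}_{\rm RoPE}(\mathbf x;\theta_\star)\big\|^2 .$$

**Regularity.** The layer depends only on the *array* $\mathbf z=(A_{i,n},B_i)$, where $n$ runs over the offsets that occur and $A_{i,0}$ is symmetrized. We call an array *regular* if every $B_i$ is nonzero and, for each $n\ne0$, the $2h$ matrices $\pm A_{i,n}$ are distinct. For any frequencies, generic weights give a regular array.

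**Theorem 6.1.** *Fix $h,d,d_h,L$ and $\mu$. Traps are taken with respect to $G_{\rm RoPE}$.*

1. *Let $\varphi^\circ\in[0,1]^m$ have $\varphi_m^\circ=0$. Suppose that $\theta_\star$ has full-rank query and key matrices and that its array at $\varphi^\circ$ is regular. Then, for all frequencies close enough to $\varphi^\circ$, the loss $\mathcal L_{\rm out}$ has at least $2^h-1$ disjoint traps.*
2. *Let $p\ge4$ be even, with $s=p^2/2\le m$. Fix $m-s$ frequencies, and let the others be $t\omega_j/L$ for fixed $\omega_1>\dots>\omega_s>0$. Then, for every small enough $t>0$, there is a nonempty open set of teachers for which $\mathcal L_{\rm out}$ has at least $N_p^{\,h}-1$ disjoint traps.*

Part 1 covers every generic teacher under the geometric schedule with a large enough base. The proof, in Appendix E, shows that the output loss is locally comparable to the score loss. Splittings with large $\kappa$ survive this comparison.

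## 7 Conclusion

The symmetries that RoPE breaks can become spurious minima, and teleportation by the remaining symmetries cannot escape them. For the score loss with geometric frequencies, this is possible up to a context length of order $1/\Delta$ and no further.

The results have several limits. Theorem 3.2 and Corollary 4.2 concern the score loss only. The constants $c_\kappa$ and $t_0$ are not computed, and the thresholds in Theorem 6.1 depend on $L$ and $\mu$. The teachers of Theorem 5.1 are ill-conditioned, and we do not claim that the count is optimal. Student and teacher have the same size throughout. Finally, the traps can have small absolute loss, and large or noisy steps may cross their barriers. We have not measured their effect in practical training.

## References

Anonymous. Accelerating Transformer training: Architectural symmetry, positional encoding, and teleportation. Manuscript under double-blind review, n.d.

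B. Bah, H. Rauhut, U. Terstiege, and M. Westdickenberg. Learning deep linear neural networks: Riemannian gradient flows and convergence to global minimizers. *Information and Inference*, 11, 2022.

P. Baldi and K. Hornik. Neural networks and principal component analysis: Learning from examples without local minima. *Neural Networks*, 2, 1989.

F. Barbero et al. Round and round we go! What makes rotary positional encodings useful? arXiv:2410.06205, 2024.

A. Eremenko and A. Gabrielov. Degrees of real Wronski maps. *Discrete Comput. Geom.*, 28, 2002.

P. A. Fuhrmann. Algebraic system theory: An analyst's point of view. *J. Franklin Inst.*, 301, 1976.

W. Ha, H. Liu, and R. F. Barber. An equivalence between critical points for rank constraints versus low-rank factorizations. *SIAM J. Optim.*, 30, 2020.

J. Levinson and K. Purbhoo. A topological proof of the Shapiro–Shapiro conjecture. *Invent. Math.*, 226, 2021.

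H. L. Montgomery and R. C. Vaughan. Hilbert's inequality. *J. London Math. Soc.*, 8, 1974.

E. Mukhin, V. Tarasov, and A. Varchenko. Schubert calculus and representations of the general linear group. *J. Amer. Math. Soc.*, 22, 2009.

K. Purbhoo. Wronskians, cyclic group actions, and ribbon tableaux. *Trans. Amer. Math. Soc.*, 365, 2013.

J. Rosenthal and F. Sottile. Some remarks on real and complex output feedback. *Systems Control Lett.*, 33, 1998.

E. Silverstein, D. Kunin, and V. Shyam. Symmetry breaking in Transformers for efficient and interpretable training. arXiv:2601.22257, 2026.

J. Su et al. RoFormer: Enhanced transformer with rotary position embedding. *Neurocomputing*, 568, 2024.

H. V. Tran et al. Equivariant neural functional networks for transformers. *ICLR*, 2025.

V.-H. Tran et al. Functional equivalence in attention: A comprehensive study with applications to linear mode connectivity. arXiv:2606.17830, 2026.

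L. Venturi, A. S. Bandeira, and J. Bruna. Spurious valleys in one-hidden-layer neural network optimization landscapes. *JMLR*, 20, 2019.

X. Wu, S. Liu, and A. Jadbabaie. How data shapes RoPE frequency usage: From positional scale matching to length generalization. arXiv:2607.07678, 2026.

B. Yalçın, H. Zhang, J. Lavaei, and S. Sojoudi. Factorization approach for low-complexity matrix completion problems: Exponential number of spurious solutions and failure of gradient methods. *AISTATS*, 2022.

R. Y. Zhang. Sharp global guarantees for nonconvex low-rank matrix recovery in the overparameterized regime. arXiv:2104.10790, 2021.

B. Zhao, N. Dehmamy, R. Walters, and R. Yu. Symmetry teleportation for accelerated optimization. *NeurIPS*, 2022.

B. Zhao, N. Dehmamy, R. Walters, and R. Yu. Understanding mode connectivity via parameter space symmetry. *ICML*, 2025.

## A Absence of Spurious Minima at Long Context

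The following lemma is the argument of Ha et al. (2020), adapted to several real or complex blocks.

**Lemma A.1.** *Let $M_j=Q_jK_j^\dagger$, where $Q_j,K_j$ are $d\times r_j$ matrices over $\mathbb R$ or $\mathbb C$. Let $M_j^\star$ be matrices over the same fields, of rank at most $r_j$, and put $E=(M_j-M_j^\star)_j$. Let $f=\frac12\langle E,\mathcal GE\rangle$, where $\mathcal G$ is self-adjoint for the real inner product, with spectrum in $[\lambda,\Lambda]$ and $\Lambda<2\lambda$. Then $E=0$ at every critical point of $f$ with positive semidefinite Hessian.*

*Proof.* Put $Z=\mathcal GE$. Criticality gives $Q_j^\dagger Z_j=0$ and $Z_jK_j=0$.

Fix $j$ with $\zeta=\|Z_j\|_2>0$, and let $u,v$ be top left and right singular vectors of $Z_j$. Then $Q_j^\dagger u=0$ and $K_j^\dagger v=0$. The Hessian in the direction $(\dot Q_j,\dot K_j)=(-u\xi^\dagger,v\xi'^\dagger)$ gives

$$\Lambda\big(\|K_j\xi\|^2+\|Q_j\xi'\|^2\big)\ge2\zeta\operatorname{Re}(\xi^\dagger\xi').$$

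If $Q_j\xi'=0$ for some $\xi'\neq0$, then $\xi=\epsilon\xi'$ violates this for small $\epsilon>0$. The same applies to $K_j$, so $M_j$ has rank $r_j$. Let $x,y$ be left and right singular vectors for its $r_j$-th singular value. Taking $\xi=Q_j^\dagger x$ and $\xi'=K_j^\dagger y$ yields $\zeta\le\Lambda\sigma_{r_j}(M_j)$.

The matrices $M_j$ and $Z_j$ have orthogonal row spaces and orthogonal column spaces. By the Eckart–Young theorem, $M_j$ is therefore a best approximation of rank at most $r_j$ to $M_j-Z_j/\Lambda$. This is also true when $Z_j=0$. Comparing with $M_j^\star$ and summing over $j$ gives $\|Z/\Lambda\|^2\le\|E-Z/\Lambda\|^2$. Hence

$$2\lambda\|E\|^2\le2\langle Z,E\rangle\le\Lambda\|E\|^2,$$

and $E=0$. □

**Proof of Theorem 4.1, Part 1.** The Hilbert inequality of Montgomery & Vaughan (1974) gives the following estimate. If real numbers $\alpha_l$ are $\Delta$-separated modulo $2\pi$, then

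$$\left|\frac1L\sum_{n=1}^L\Big|\sum_lu_le^{\mathrm in\alpha_l}\Big|^2-\sum_l|u_l|^2\right|\le\frac{2\pi}{L\Delta}\sum_l|u_l|^2. \tag{2}$$

Apply this to each entry of $A-A^\star$, with the frequencies $\pm\varphi_j$. Then $\mathcal L_{\rm sc}$ lies between $(1\pm\vartheta)\frac12\sum_j\|M_j-M_j^\star\|^2$, where $\vartheta=2\pi/(L\Delta)<1/3$. Since $(1+\vartheta)/(1-\vartheta)<2$, Lemma A.1 applies. □

## B Proofs for the Mirror Trap

### B.1 Proof of Theorem 3.1

**Step 1 (The barrier).** Suppose that $Q_\star^\top Q$ is singular. Then some unit vector $u$ in the column space of $Q_\star$ satisfies $u^\top Q=0$. For every $n$,

$$\|A_n-A_n^\star\|\ge\|u^\top Q_\star R^nK_\star^\top\|\ge\sigma .$$

So $Q_\star^\top Q$ is invertible whenever $D<\sigma$, and likewise $K_\star^\top K$. This step holds for arbitrary frequencies.

**Step 2 (The orientation).** When $D<\sigma$, all $q_j$ and $k_j$ are nonzero. Thus $M_j$ determines $q_j$ up to a nonzero complex scalar, and $A$ determines $Q$ up to $\mathrm H(d_h)$. Elements of $\mathrm H(d_h)$ have positive determinant, so the sign of $\det(Q_\star^\top Q)$ is a function on $\{A\in\mathcal V:D<\sigma\}$. It is locally constant, because locally $q_j$ may be taken to be a fixed nonzero column of $M_j$.

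**Step 3 (The mirror image).** The teacher has positive sign and its mirror image has negative sign. We have $\|\Sigma R^n\Sigma-R^n\|^2=8\sin^2(n\varphi_m)$, and $\frac1L\sum_{n\le L}n^2<L^2/2$ for $L\ge4$. Hence the mirror image has $D<\beta_\star$.

The two signs now give the stated splittings. Each sign meets $\{D\le\beta_\star\}$ in a nonempty compact subset of $\mathcal V$, so the infima on $\mathcal T^\pm$ are attained. The infimum on $\mathcal T^-$ is positive because $A^\star$ has positive sign. □

### B.2 Proof of Theorem 3.2

We use two standard facts about the gradient flow of a real-analytic function (see Bah et al., 2022). Every bounded trajectory converges to a critical point, by Łojasiewicz's theorem. The initial points whose limit has a negative Hessian eigenvalue form a null set.

**Step 1 (The limiting flow).** As $b\to\infty$, the frequencies tend to $(1,0,\dots,0)$. There

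$$A_n=\operatorname{Re}(e^{\mathrm in}q_1k_1^\dagger)+Q_0K_0^\top,$$

where $Q_0,K_0$ consist of the last $d_h-2$ columns of $Q,K$. The signed frequencies $-1,0,1$ are $1$-separated, and $L>6\pi$. By (2), Lemma A.1 applies to the blocks $q_1k_1^\dagger/\sqrt2$ and $Q_0K_0^\top$. So every non-global critical point has a negative Hessian eigenvalue.

Write $(Q_1,K_1)=(q_1,k_1)$. For $j=0,1$, the product $Q_jK_j^\dagger$ stays bounded along the flow, and $C_j=Q_j^\dagger Q_j-K_j^\dagger K_j$ is conserved. The identity

$$\|Q_j^\dagger Q_j\|^2=\|Q_jK_j^\dagger\|^2+\operatorname{tr}(Q_j^\dagger Q_jC_j)$$

then bounds $Q_j$, and hence $K_j$. So the limiting flow has $D\to0$ almost surely.

**Step 2 (Symmetry).** Let $\mathcal O_t^\pm$ be the set of initial points for which the limiting flow satisfies $D<\sigma$ and $\pm\det(Q_\star^\top Q)>0$ at time $t$. The mirror map is orthogonal, preserves the limiting loss and the initial law, and reverses this sign. So $\mathcal O_t^+$ and $\mathcal O_t^-$ have equal probability. By Step 1 and the barrier of Appendix B.1, this probability tends to $1/2$ as $t\to\infty$.

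**Step 3 (Perturbation).** Fix $t$. The flow at time $t$ depends continuously on the frequencies. Each point of $\mathcal O_t^\pm$ is therefore carried into $\mathcal T^\pm$ for all large $b$. By Fatou's lemma, and then letting $t\to\infty$, the probability of entering either given valley has lower limit at least $1/2$. No trajectory enters both, so both probabilities tend to $1/2$. □

## C Splittings from Clusters of Frequencies

### C.1 Two Auxiliary Heads

Put $x_n=(n-\frac{L+1}2)/L$. After absorbing a phase into each $M_j$, Equation (1) reads $A_n=\operatorname{Re}\sum_je^{\mathrm iL\varphi_jx_n}M_j$.

We consider two small heads, with token dimension $r$. The definitions of $\mathcal V$ and of a splitting make sense for any token dimension.

- **Real case.** The frequencies are $t\omega_j/L$ for $j\le s$. Set $r=2s$, $\mathbb K=\mathbb R$ and $\psi=0$. Let $\mathcal C$ be the set of real $r\times r$ matrices with characteristic polynomial $\prod_j(z^2+\omega_j^2)$.
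- **Complex case.** The frequencies are $(\psi+t\omega_j)/L$, where $\omega=(1,\nu,0)$, $0<\nu<1$ and $0<\psi_0\le\psi\le L$. Set $r=3$ and $\mathbb K=\mathbb C$. Let $\mathcal C$ be the set of complex $3\times3$ matrices with characteristic polynomial $\prod_j(z-\mathrm i\omega_j)$.

In both cases the spectrum is simple, so $\mathcal C$ is a single closed conjugacy class over $\mathbb K$. Let $\Omega\in\mathcal C$ be its standard block-diagonal or diagonal element. The points of $\mathcal V$ are the sequences $\operatorname{Re}(e^{\mathrm i\psi x_n}Ue^{tx_n\Omega}V)$ with $U,V\in\mathbb K^{r\times r}$. The matrices $UV$ and $U\Omega V$ are real-linear in $(M_j)_j$, hence continuous on $\mathcal V$.

For fixed invertible real $P,S$, define

$$A(Y,X)_n=\operatorname{Re}\big(e^{\mathrm i\psi x_n}PYe^{tx_nX}S\big). \tag{3}$$

This map is a homeomorphism from $\mathrm{GL}_r(\mathbb K)\times\mathcal C$ onto the open subset of $\mathcal V$ where $UV$ is invertible. Its inverse is determined by $PYS=UV$ and $PYXS=U\Omega V$.

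**Lemma C.1.** *There is $c_0>0$, absolute in the real case and depending only on $\psi_0$ in the complex case, such that for all $E,E'\in\mathbb K^{r\times r}$,*

$$\big\|\operatorname{Re}\big(e^{\mathrm i\psi x_n}(E+x_nE')\big)\big\|_L\ge c_0\max(\|E\|,\|E'\|).$$

*Proof.* The $x_n$ have mean $0$ and variance at least $1/16$, which settles the real case.

In the complex case it suffices to treat scalars $u,v$ with $|u|^2+|v|^2=1$. Suppose that the mean square tends to $0$ along a sequence of data $(u,v,L,\psi)$. Along a subsequence, $(u,v)$ converges and one of the following holds.

- $L$ is constant and $\psi/L\to\alpha\in(0,1]$. This contradicts the linear independence of $e^{\pm\mathrm i\alpha n}$ and $ne^{\pm\mathrm i\alpha n}$ on $n=1,\dots,4$.
- $L\to\infty$ and $\psi\to\alpha\in(0,\infty)$. The averages converge to an integral. This contradicts the independence of $e^{\pm\mathrm i\alpha x}$ and $xe^{\pm\mathrm i\alpha x}$ on $[-\frac12,\frac12]$.
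- $\psi\to\infty$. The mean square is the average of $\frac12|u+x_nv|^2+\frac12\operatorname{Re}\big(e^{2\mathrm i\psi x_n}(u+x_nv)^2\big)$. The first term averages to at least $1/32$. By summation by parts, the second averages to $O\big(1/(L\sin(\psi/L))\big)=O(1/\psi)$. This is again a contradiction. □

### C.2 Isolated Intersections Give Splittings

**Lemma C.2.** *Let $T\subset\mathbb K^{r\times r}$ be a subspace, and let $\rho,\delta,\gamma,\eta>0$ satisfy $3\kappa\rho\eta<c_0\gamma$. Assume that:*

1. *$X_1,\dots,X_N\in\mathcal C\cap(X_1+T)$ have norms at most $\rho$ and mutual distances greater than $2\delta$;*
2. *$\operatorname{dist}(X-X_1,T)\ge\gamma$ whenever $X\in\mathcal C$ and $\|X-X_a\|=\delta$ for some $a$;*
3. *$\|PES\|\le\eta\|E\|$ for $E\in T$, and $\|PES\|\ge\operatorname{dist}(E,T)$ for all $E$.*

*Then the teacher $A(I,X_1)$ has an $(N,\kappa)$-splitting at level $\beta=3\rho\eta t$ for all $0<t<t_0$. Here $t_0$ depends only on $\kappa,\rho,\delta,\gamma,\eta,c_0,P,S$.*

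*Proof.* Consider the disjoint compact sets

$$\mathcal K_a=\{A(Y,X):\|Y-I\|\le\tfrac12,\ X\in\mathcal C,\ \|X-X_a\|\le\delta\}.$$

On them, Taylor expansion gives

$$A(Y,X)_n-A^\star_n=\operatorname{Re}\Big(e^{\mathrm i\psi x_n}P\big[(Y-I)+tx_n(YX-X_1)\big]S\Big)+O(t^2).$$

All implied constants depend only on the listed quantities. In particular, $D(A(I,X_a))\le2\rho\eta t+O(t^2)<\beta$ for small $t$.

Now let $A(Y,X)\in\mathcal K_a$ satisfy $D\le\kappa\beta$. Lemma C.1 first gives $\|Y-I\|=O(t)$. It then gives

$$3\kappa\rho\eta t\ge D\ge c_0t\|P(X-X_1)S\|-O(t^2)\ge c_0t\operatorname{dist}(X-X_1,T)-O(t^2).$$

For small $t$, this forces $\|Y-I\|<\frac12$ and $\|X-X_a\|<\delta$. Since (3) is a homeomorphism onto an open set, the compact set $\mathcal K_a\cap\{D\le\kappa\beta\}$ is also open in $\{D\le\kappa\beta\}$. □

### C.3 Adding the Remaining Frequencies

**Lemma C.3.** *Suppose that a teacher $(\hat M_j)_{j\in J}$, for a subset $J$ of the frequencies and token dimension $r\le d$, has an $(N,\kappa)$-splitting at level $\beta$. For $j\notin J$, let $a_j\in\mathbb C^d$ be unit vectors supported on the last $d-r$ coordinates. Define a teacher for the full head by*

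$$M_j^\star=\hat M_j\oplus0\quad(j\in J),\qquad M_j^\star=\tau a_ja_j^\dagger\quad(j\notin J).$$

*For all large $\tau$, it has an $(N,\kappa)$-splitting at a level below $\beta$.*

*Proof.* Hats refer to the smaller head. Choose a point with $\hat D<\beta$ in each of the $N$ subsets, and let $\beta'<\beta$ exceed these $N$ values. Let $\pi:\mathcal V\to\hat{\mathcal V}$ keep the upper-left $r\times r$ corners of the $M_j$ with $j\in J$. This map is continuous.

If $D(A)\le\kappa\beta'$, then $\|M_j-M_j^\star\|\le C$ for all $j$, with $C$ independent of $\tau$, by injectivity of (1). Let $\Pi$ project onto the first $r$ coordinates. For $j\notin J$, the matrix $M_j$ has rank at most one, so

$$(a_j^\dagger M_ja_j)\,\Pi M_j\Pi=(\Pi M_ja_j)(a_j^\dagger M_j\Pi).$$

This gives $\|\Pi M_j\Pi\|\le C^2/(\tau-C)$. Hence, for large $\tau$,

$$\hat D(\pi A)\le D(A)+\frac{mC^2}{\tau-C}\le\kappa\beta .$$

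The preimages of the $N$ subsets are therefore open and closed in $\{D\le\kappa\beta'\}$. Each contains a point with $D<\beta'$: pad the chosen point with zeros, and take $M_j=M_j^\star$ for $j\notin J$. □

### C.4 Proof of Theorem 4.1, Part 2

Put $\psi_0=1/(2\kappa)$. We will choose $c_\kappa<\psi_0$. If $L\varphi_m<\psi_0$, apply Theorem 3.1 to a teacher with orthonormal columns, followed by Remark 2.3.

Otherwise the second hypothesis holds. The frequencies $\varphi_j,\varphi_{j+1},\varphi_{j+2}$ then fall under the complex case, with $\psi=L\varphi_{j+2}\ge\psi_0$ and $t=L(\varphi_j-\varphi_{j+2})\le c_\kappa$. Define

$$\Xi(a,a',u)=\begin{pmatrix}a&u&0\\0&a'&1\\1&0&\nu\end{pmatrix},\qquad \det(zI-\Xi)=(z-a)(z-a')(z-\nu)-u .$$

Let $T$ consist of the matrices supported on the entries $(1,1),(1,2),(2,2)$. The matrices $\mathrm i\,\Xi$ form a translate of $T$. Such a matrix lies in $\mathcal C$ exactly when $u=0$ and $\{a,a'\}=\{0,1\}$. This gives two points $X_1,X_2$, at distance $\sqrt2$.

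Take $\rho=2$ and $\delta=1/2$. The description of the intersection remains valid at $\nu=0$ and $\nu=1$. By compactness, Assumption 2 of Lemma C.2 holds with one $\gamma>0$ for all $\nu\in[0,1]$.

For $\eta<1$, take

$$P=\operatorname{diag}(\eta,1,\eta^{-1}),\qquad S=\operatorname{diag}(1,\eta,\eta^{-1}).$$

The map $E\mapsto PES$ multiplies the three entries of $T$ by at most $\eta$, and every other entry by at least $1$. This is Assumption 3.

Choose $\eta$ small in terms of $\kappa$. Lemma C.2 gives a $(2,\kappa)$-splitting for $t<t_0(\kappa)$, so we take $c_\kappa<\min(\psi_0,t_0)$. Lemma C.3 extends the splitting to the full head, and Remark 2.3 gives an open set of teachers. □

## D Proof of Theorem 5.1

Let $r=p^2=2s$. For $F\in\mathbb C^{p\times p}$, put

$$f_u(z)=z^{p+u-1}+\sum_{v=1}^pF_{uv}z^{p-v},\qquad u=1,\dots,p.$$

Let $w_F(z)=z^r+\sum_{l=1}^rw_l(F)z^{r-l}$ be the Wronskian of $f_1,\dots,f_p$, scaled to be monic. We use the following published result.

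**Theorem D.1** (Mukhin et al., 2009; see also Levinson & Purbhoo, 2021). *If $g$ is monic of degree $r$ with distinct real roots, then the scheme $\{F:w_F=g\}$ is finite and reduced, and all its points are real.*

The next two lemmas are known in substance, and we prove the forms we need. Purbhoo (2013) counts the symmetric points of Wronski fibers by domino tableaux. The link between Wronskians and pole placement appears in Rosenthal & Sottile (1998) and Eremenko & Gabrielov (2002).

**Lemma D.2.** *If $w_F=z^r$, then $F=0$. The equation $w_F=\prod_j(z^2+\omega_j^2)$ has finitely many solutions, at least $N_p$ of which are real.*

*Proof.* **Step 1 (The zero fiber).** The span of the $f_u$ has a basis with vanishing orders $o_1<\dots<o_p\le2p-1$ at $0$. Its Wronskian vanishes there to order $\sum_uo_u-\binom p2$. This equals $p^2$ only if $o_1=p$, which forces $F=0$.

**Step 2 (A grading).** Give $F_{uv}$ the weight $u+v-1$. Rescaling $z$ shows that $w_l$ is homogeneous of weight $l$. By Step 1, the $w_l$ form a homogeneous system of parameters. The polynomial ring $\mathbb C[F]$ is Cohen–Macaulay, so it is a finite free module over $\mathbb C[w_1,\dots,w_r]$. In particular, all fibers are finite. The weights of a homogeneous basis have generating polynomial

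$$\Phi(y)=\frac{\prod_{l=1}^r(1-y^l)}{\prod_{u,v=1}^p(1-y^{u+v-1})}.$$

Numerator and denominator each have $s$ even exponents and $s$ odd exponents. The even exponents in the denominator are $2(u+v-1)$ for $u,v\le p/2$, with each pair $(u,v)$ occurring twice. Letting $y\to-1$ gives $\Phi(-1)=N_p$.

**Step 3 (Fixed points).** Let $g=\prod_j(z^2-\omega_j^2)$. The involution $F_{uv}\mapsto(-1)^{u+v-1}F_{uv}$ preserves the fiber over $g$. Computed in the homogeneous basis, its trace on the coordinate ring of this fiber is $\Phi(-1)$. The fiber is reduced, so this trace is the number of fixed points. By Theorem D.1, we obtain $N_p$ real solutions whose coordinates of odd weight vanish.

The substitution $F_{uv}\mapsto\mathrm i^{\,u+v-1}F_{uv}$ keeps these points real. It changes their Wronskian to $\prod_j(z^2+\omega_j^2)$. □

**Lemma D.3.** *There are real matrices $X_0,\mathsf B,\mathsf C$, of sizes $r\times r$, $r\times p$ and $p\times r$, such that $X_0-\mathsf BF\mathsf C$ has characteristic polynomial $w_F$ for every $F$.*

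*Proof.* Write the Wronski matrix as $\mathsf D(z)+F\mathsf N(z)$, where $\mathsf D_{ul}=\partial_z^{l-1}z^{p+u-1}$ and $\mathsf N_{vl}=\partial_z^{l-1}z^{p-v}$. Factoring powers of $z$ from rows and columns shows two things. First, $\det\mathsf D$ is a nonzero multiple of $z^r$. Second, the $(v,u)$ entry of $\mathsf G=\mathsf N\mathsf D^{-1}$ is a multiple of $z^{-(u+v-1)}$. Thus $w_F=z^r\det(I+F\mathsf G)$.

We use the shift realization of Fuhrmann (1976). By the Smith normal form, $\mathbb R[z]^p/\mathsf D\,\mathbb R[z]^p$ has dimension $r$, and multiplication by $z$ on it has characteristic polynomial $z^r$. Call this operator $X_0$. Let $\mathsf B$ send a constant vector to its class, and let $\mathsf C[y]=\operatorname{Res}_{z=0}\mathsf Gy$. This is well defined because $\mathsf G\mathsf D$ is polynomial.

The matrix $\mathsf CX_0^n\mathsf B$ is the coefficient of $z^{-n-1}$ in $\mathsf G$. Hence $\mathsf C(zI-X_0)^{-1}\mathsf B=\mathsf G$, and

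$$\det(zI-X_0+\mathsf BF\mathsf C)=z^r\det(I+F\mathsf G)=w_F .\qquad\square$$

**Proof of Theorem 5.1.** We work in the real case of Appendix C.1, with $T=\{\mathsf BF\mathsf C:F\in\mathbb R^{p\times p}\}$.

If $\mathsf BF\mathsf C=0$, then $w_F=z^r$, so $F=0$. By Lemmas D.2 and D.3, the set $\mathcal C\cap(X_0+T)$ is therefore finite and contains $N_p$ distinct points $X_a$. Choose $\delta$ below half the smallest distance between points of this set. Assumptions 1 and 2 of Lemma C.2 then hold for some $\rho$ and $\gamma$, by compactness.

Let $\Pi_1$ and $\Pi_2$ be the orthogonal projections onto the column space of $\mathsf B$ and the row space of $\mathsf C$. Then $T=\{E:E=\Pi_1E\Pi_2\}$. For $\eta<1$, take

$$P=\Pi_1+\eta^{-1}(I-\Pi_1),\qquad S=\eta\Pi_2+(I-\Pi_2). \tag{4}$$

The map $E\mapsto PES$ multiplies the block $T$ by $\eta$, and the three orthogonal blocks by $1$, $1$ and $\eta^{-1}$. This is Assumption 3.

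For small $\eta$, Lemma C.2 gives an $(N_p,\kappa)$-splitting whenever $t<t_0(\omega,\kappa)$. Lemma C.3 and Remark 2.3 complete the proof. □

## E Proof of Theorem 6.1

Regard the entries of an array $\mathbf z$ as free variables, with $A_{i,0}$ symmetric. Let $\Psi(\mathbf z)\in L^2(\mu)$ be the corresponding layer. The map $\Psi$ is smooth because $\mu$ has compact support.

**Lemma E.1.** *The differential of $\Psi$ is injective at every regular array.*

*Proof.* Suppose that the derivative in a direction $\dot{\mathbf z}$ vanishes in $L^2(\mu)$. It is analytic in $\mathbf x$ and vanishes on an open set, so it vanishes for all $\mathbf x$.

Fix an offset $n\ne0$. Put a query token $y$ in the last position if $n>0$, and in the first position if $n<0$. Put the token $\tau x$ at offset $n$ from it, and set the other $L-1$ tokens to zero. At the query position, head $i$ outputs $\mathsf n_i(\tau)/\mathsf d_i(\tau)$, where

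$$\mathsf n_i=\tau e^{a_i\tau}xB_i+g_i\,yB_i,\qquad \mathsf d_i=e^{a_i\tau}+c_i,$$

with $a_i=yA_{i,n}x^\top$, $g_i=\exp(yA_{i,0}y^\top)$ and $c_i=g_i+L-1$. Therefore

$$\sum_i\Big(\frac{\dot{\mathsf n}_i}{\mathsf d_i}-\frac{\mathsf n_i\dot{\mathsf d}_i}{\mathsf d_i^2}\Big)=0$$

as a meromorphic function of $\tau$.

By regularity, for generic $(x,y)$ the numbers $|a_i|$ are distinct and nonzero, and every $xB_i$ is nonzero. Take $i$ with the largest $|a_i|$, and set $\tau_0=(\log c_i+\mathrm i\pi)/a_i$. This is a simple zero of $\mathsf d_i$. It is a zero of no other $\mathsf d_j$, because the zeros of $\mathsf d_j$ have $|\operatorname{Im}\tau|\ge\pi/|a_j|$.

The vector $\mathsf n_i(\tau_0)$ has nonzero imaginary part. The absence of a double pole thus gives

$$0=\dot{\mathsf d}_i(\tau_0)=-c_i\tau_0\dot a_i+\dot g_i .$$

Since $\tau_0$ is not real, $\dot a_i=\dot g_i=0$. The absence of a simple pole now gives $-c_i\tau_0\,x\dot B_i+g_i\,y\dot B_i=0$, so $x\dot B_i=y\dot B_i=0$. The $i$-th summand therefore vanishes identically, and we repeat the argument with the remaining heads.

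We conclude that $y\dot A_{i,n}x^\top$, $y\dot A_{i,0}y^\top$ and $x\dot B_i$ vanish for generic $(x,y)$. Hence $\dot{\mathbf z}=0$. □

**Lemma E.2.** *Let $\mathbf z^\circ$ be regular. There are $\kappa\ge1$ and $\epsilon>0$, independent of the frequencies, with the following property. Suppose that the teacher's array is within $\epsilon$ of $\mathbf z^\circ$, and that all its heads have $(N,\kappa)$-splittings at a common level $\beta\le\epsilon$. Then $\mathcal L_{\rm out}$ has at least $N^h-1$ disjoint traps.*

*Proof.* **Step 1 (Comparison).** By Lemma E.1, $\Psi$ is bi-Lipschitz on a ball $\mathcal B$ about $\mathbf z^\circ$. Shrink $\mathcal B$ until it is disjoint from its images under nontrivial head permutations.

Let $D_i$ be the score distance for head $i$, and put $D_{\max}=\max_i\max(D_i,\|B_i-B_i^\star\|)$. Score sequences satisfy the recurrence given by the characteristic polynomial of $R$. This polynomial is monic of degree $d_h\le L$, has constant term $1$, and has coefficients bounded by $2^{d_h}$. The offsets $1,\dots,L$ therefore control all offsets $|n|\le L$, uniformly in the frequencies. Consequently there are constants $0<\lambda\le\Lambda$ such that

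$$\lambda D_{\max}\le\mathcal L_{\rm out}^{1/2}\le\Lambda D_{\max}$$

whenever both arrays lie in $\mathcal B$. Put $\kappa=\Lambda/\lambda$. Choose $\epsilon$ so small that $D_{\max}\le\kappa\epsilon$ forces both arrays into $\mathcal B$.

**Step 2 (Valleys).** We work in $\mathcal V^h\times\{B:\operatorname{rank}B\le d_h\}^h$, onto which the parameter space maps continuously. The compact product set $\{D_{\max}\le\kappa\beta\}$ has $N^h$ disjoint open and closed subsets $\mathcal E$, each containing a point with $D_{\max}<\beta$.

Let $\ell=(\Lambda\beta)^2$. Each set $\mathcal E\cap\{\mathcal L_{\rm out}<\ell\}$ is nonempty and closed in $\{\mathcal L_{\rm out}<\ell\}$. It is also open, because $D_{\max}<\kappa\beta$ on it. The loss attains its infimum there, since $\mathcal E$ is compact. This infimum is zero only if $\mathcal E$ contains the teacher.

Enlarge each set by its head permutations, and take its preimage in parameter space. The resulting sets are $G_{\rm RoPE}$-invariant valleys, and they are disjoint by the choice of $\mathcal B$. □

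**Proof of Part 1.** Let $\mathbf z^\circ$ be the array of $\theta_\star$ at $\varphi^\circ$, and take $\kappa,\epsilon$ from Lemma E.2. As the frequencies tend to $\varphi^\circ$, the teacher's array tends to $\mathbf z^\circ$. For each head, the number $\beta_\star$ of Theorem 3.1 tends to $0$ while $\sigma$ stays fixed. So all heads eventually have $(2,\kappa)$-splittings at a common level below $\epsilon$, and Lemma E.2 applies. □

**Proof of Part 2.** We first find a fixed sequence $A^\circ$, with every $A_n^\circ\ne0$, that has the following property:

> For every $\kappa'\ge1$ and $\epsilon'>0$, and all small enough $t$, some single-head teacher is within $\epsilon'$ of $A^\circ$ at all offsets $|n|\le L$ and has an $(N_p,\kappa')$-splitting at a level below $\epsilon'$.

Suppose first that $s<m$. In Lemma C.3, take the $a_j$ of the form $(e_l-\mathrm ie_{l+1})/\sqrt2$ on disjoint coordinate pairs. Divide the teacher of Theorem 5.1 by $\tau$, and let $\tau\to\infty$. The level tends to $0$. The scores tend to $A_n^\circ=\operatorname{Re}\sum_{j\notin J}e^{\mathrm in\varphi_j}a_ja_j^\dagger$, which is nonzero and involves only the fixed frequencies.

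Suppose next that $s=m$. Multiply the teacher given by (3) and (4) by $\eta$, and pad it with zeros using Lemma C.3. Choose first $\eta$ and then $t$ small. The level is then small, and the scores are close to $A_n^\circ=(I-\Pi_1)(I-\Pi_2)\oplus0$. This matrix has rank at least $p^2-2p>0$.

Now let $\mathbf z^\circ$ have the scores $i\cdot A^\circ$ in head $i=1,\dots,h$, with any nonzero $B_i$ of rank at most $d_h$. This array is regular. Take $\kappa,\epsilon$ from Lemma E.2, and use the property above with $\kappa'=h\kappa$ and $\epsilon'$ small. It gives a teacher $A^\star$ and a level $\beta$.

By Remark 2.3, each $i\cdot A^\star$ has an $(N_p,\kappa)$-splitting at level $h\beta$. All nearby teachers have such splittings at a slightly lower common level. Lemma E.2 gives $N_p^{\,h}-1$ disjoint traps for each of these teachers. □
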